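# The Optimal Stability Exponent of Proof-of-Stake Shares under Staking Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how stable the validators' shares can be made in the Proof-of-Stake model of Ma, Tang and Yao, in which a total stake $S$ incurs a cost $\alpha S^{-\gamma}$ per round. Fix $\alpha>0$, $\gamma\ge0$, positive initial shares, and a proper closed convex region of share vectors with the initial vector in its interior. Rewards may be random, unbounded and adaptive, but each is set before its proposer is drawn. We prove that, as the initial stake $S_0$ grows, the least achievable probability of leaving the region is
$$\exp\Big(-(\kappa+o(1))\,\frac{S_0^{1+\gamma}}{(1+\gamma)\alpha}\Big),$$
where $\kappa\in(0,\infty)$ solves a sup-norm variational problem for relative entropy. For a band around one validator's share, paying twice the current cost attains the optimal exponent to first order as the band narrows. We also construct bands for which every rule that ignores past proposers has a strictly worse exponent.

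## 1. Introduction

A Proof-of-Stake (PoS) blockchain draws the proposer of each block with probability proportional to stake, and adds the block reward to that validator's holdings. Each validator's share is then a martingale. The realized shares can nevertheless move far from their initial values, and with them the control of the chain.

**Staking Costs.** In their study of order flow auctions, Ma, Tang and Yao [9] add a cost of staking to this process. In each round, a validator with stake $s$ out of a total $S$ pays $\alpha s/S^{1+\gamma}$. The rewards come from the block-building auction, and are i.i.d. with values in $[R_{\min},R_{\max}]$.

**Stability of Shares.** For $\gamma=0$ and $\alpha<\min\{S_0,R_{\min}\}$, Theorem 4.5 of [9] bounds the fluctuation of the share $\omega_{j,t}$ of a validator with initial stake $s_{j,0}$:
$$\mathbf P\Big(\Big|\frac{\omega_{j,t}}{\omega_{j,0}}-1\Big|>\epsilon\Big)\le\frac{R_{\max}^2}{(R_{\min}-\alpha)\,\epsilon^2 s_{j,0}},\qquad 1\le t\le\infty. \tag{1.1}$$
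We ask how far such a guarantee can be improved, whether by a sharper analysis, a different auction, or a protocol that watches the shares and adjusts the reward.

**Interplay Between Rewards and Costs.** Without costs there is no limit, since zero rewards freeze the shares. With costs, the initial stake is steadily consumed and must be replaced by randomly allocated rewards. Small rewards keep the total stake small, while large rewards move the shares in large steps. We determine the best balance on the exponential scale.

**Main Contributions.** We assume that $\alpha>0$ and that each reward is set before its proposer is drawn. The asymptotic results keep the number of validators and their positive initial shares fixed as $S_0\to\infty$.

1. Let $D$ be a proper closed convex set of share vectors with $\omega_0$ in its interior. Under every reward rule, the limiting shares fall outside $D$ with probability at least $\exp\big(-(\kappa+o(1))S_0^{1+\gamma}/((1+\gamma)\alpha)\big)$ (Theorem 3.1). With $H$ denoting relative entropy,
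$$\kappa=\inf_{\text{paths }x\text{ from }\omega_0\text{ to }D^c}\ \sup_{u\ge0}\ e^{(1+\gamma)u}\,H\big(x(u)+\dot x(u)\,\big|\,x(u)\big).$$
2. We construct rules, depending on $D$, that match this exponent, even for the event of ever leaving $D$ (Theorem 4.1).
3. For the event in (1.1), the optimal exponent is asymptotic to
$$\frac{(1+\gamma)\,\epsilon^2 s_{j,0}S_0^{\gamma}}{8\alpha(1-\omega_{j,0})}$$
as $S_0\to\infty$ and then $\epsilon\to0$. Paying twice the current total cost attains it in this limit (Section 5.1).
4. If $\omega_{j,0}\ne1/2$, there are arbitrarily narrow bands around $\omega_{j,0}$ for which all deterministic schedules and all i.i.d. rewards have a strictly smaller exponent than the optimum (Theorem 5.4).

**Related Literature.** The closest work is [9], whose cost model we use. Without costs, Roşu and Saleh [12] and Tang [13] study stability under prescribed rewards, and Huang et al. [8] obtain exponential upper bounds for constant rewards from Azuma's inequality. Exponential decay by itself is thus not new. Our contribution is the best possible exponent over all rules. Fanti et al. [5] also optimize rewards: among deterministic schedules with a fixed horizon, a fixed total issuance and no costs, the geometric one minimizes the variance. Here neither the horizon nor the issuance is prescribed.

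Under deterministic rewards, the shares form the time-dependent Pólya urn of Pemantle [10]. Large deviations for uncontrolled reinforcement processes are studied by Franchini [6] and by Pemantle and Skyrms [11], who also pair an exponential supermartingale with a change of measure. The view of escape control as a game against a player who tilts the noise appears in Dupuis and Kushner [3] and Atar, Dupuis and Shwartz [1]. Smoothed subsolutions are used by Dupuis and Wang [4], and sup-norm control problems are treated by Barron and Ishii [2]. We borrow these ideas. The steps specific to our problem are a conservation law (Lemma 3.2), which reduces the game to a one-player problem, and a change of measure that tolerates arbitrarily large rewards (Proposition 3.3).

**Organization of the paper.** Section 2 sets up the model and defines $\kappa$. Section 3 proves the lower bound, and Section 4 constructs the matching rules. Section 5 gives examples, and Section 6 concludes. Two longer proofs are in the appendices.

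## 2. The Staking and Escape Models

Section 2.1 describes the stake dynamics, and Section 2.2 the variational problem. We use the following notation.

- $N\ge2$ is the number of validators. $\Delta$ is the probability simplex in $\mathbb R^N$, with vertices $\mathbf e_j$, and $\Delta^\circ$ is the set of its points with positive coordinates. Topological terms are relative to $\Delta$.
- $\|\cdot\|$ is the maximum norm, and distances are measured in it.
- $H(p|x)=\sum_jp_j\log(p_j/x_j)$ for $p\in\Delta$ and $x\in\Delta^\circ$.
- $\nu=1+\gamma$.

Recall that $H$ is jointly convex, and does not increase when one stochastic matrix is applied to both arguments. It also satisfies the standard relations
$$H(p|x)\ge2\|p-x\|^2,\qquad H(p|x)\ge\frac{(x_j-p_j)_+^2}{2x_j}, \tag{2.1}$$
$$\min_{p\in\Delta}\{H(p|x)+p\cdot g\}=-\log\sum_jx_je^{-g_j}\qquad(g\in\mathbb R^N). \tag{2.2}$$

### 2.1. Validators' Stakes

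Let $s_t$ be the vector of stakes, $S_t$ their sum, and $\omega_t=s_t/S_t$. Put
$$c_t=\alpha S_t^{-\gamma},\qquad n_t=\frac{S_t}{c_t}=\frac{S_t^\nu}{\alpha}.$$
Thus $c_t$ is the total cost of a round, and $n_t$ is the total stake in units of that cost. If $J_{t+1}$ is the next proposer and $R_{t+1}$ the reward, the update rule of [9] is
$$s_{t+1}=s_t+R_{t+1}\mathbf e_{J_{t+1}}-c_t\omega_t .$$

**Definition 2.1.** Let $W$ be an arbitrary random seed, and let $\mathcal G_t=\sigma(W,J_1,\dots,J_t)$. A *reward rule* specifies $R_{t+1}\in[0,\infty)$ as a measurable function of $(W,J_1,\dots,J_t)$, and the proposer is drawn with $\mathbf P(J_{t+1}=j\mid\mathcal G_t)=\omega_{j,t}$. We require that $n_t>1$ for all $t$ almost surely, so that every validator can pay the cost. The rule is *oblivious* if the rewards are functions of $W$ alone.

The i.i.d. rewards of [9] form an oblivious rule for large $S_0$, whatever the builders bid and however the bids are split.

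Let $\eta_{t+1}=R_{t+1}/S_{t+1}\in[0,1)$. Then
$$\omega_{t+1}=(1-\eta_{t+1})\omega_t+\eta_{t+1}\mathbf e_{J_{t+1}},\qquad 1-\eta_{t+1}=\Big(1-\frac1{n_t}\Big)\frac{S_t}{S_{t+1}}. \tag{2.3}$$
Hence $\omega_t$ is a bounded martingale, with a limit $\omega_\infty$. We measure time by the *dilution clock*
$$u_t=-\sum_{i=1}^t\log(1-\eta_i).$$
Here $e^{-u_t}$ is the fraction of the current stake that was present at time $0$. Note that $u_{t+1}$ is $\mathcal G_t$-measurable.

The *double-cost rule* is $R_{t+1}=2c_t$. Under it,
$$n_{t+1}=n_t(1+1/n_t)^\nu\ge n_t+\nu,\qquad \eta_{t+1}=\frac2{n_t+1}. \tag{2.4}$$

**Assumption 2.2.** The parameters $\alpha>0$, $\gamma\ge0$, $N$ and $\omega_0\in\Delta^\circ$ are fixed. The set $D\subsetneq\Delta$ is closed and convex, and has $\omega_0$ in its interior.

**Remark 2.3.** Convex regions include bands for one or all validators, caps on the Herfindahl or Gini index, and caps on the combined share of the $m$ largest validators.

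### 2.2. The Escape Problem

A *control* is a right-continuous map $p:[0,U)\to\Delta$, with $0\le U<\infty$, that is uniformly continuous on each of finitely many intervals partitioning $[0,U)$. Its *path* from $x\in\Delta^\circ$ solves
$$\dot x(u)=p(u)-x(u),\qquad x(0)=x.$$
This is the motion of the shares, on the dilution clock, when proposers appear with frequencies $p(u)$. Note that $x_j(u)\ge e^{-u}x_j$. For $u\ge U$ we set $p(u)=x(u)=x(U)$. The *profile* of the control is $f(u)=H(p(u)|x(u))$, and its *price* is $\sup_ue^{\nu u}f(u)$.

**Definition 2.4.** For a nonempty open set $A\subset\Delta$, let $\kappa_A(x)$ be the infimum of the prices of controls from $x$ with $x(U)\in A$. Set $\kappa=\kappa_{\Delta\setminus D}(\omega_0)$.

A constant control $p$ has path $e^{-u}x+(1-e^{-u})p$. By convexity,
$$f(u)\le e^{-u}H(p|x),\qquad\text{so its price is at most } e^{\gamma U}\log\frac1{\min_jx_j}. \tag{2.5}$$
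Taking $p\in A$ and $U$ large shows that $\kappa_A$ is locally bounded on $\Delta^\circ$. In the other direction, (2.1) shows that a control of price $k$ satisfies
$$\|\dot x(u)\|\le\sqrt{k/2}\,e^{-\nu u/2},\qquad\|x(u)-x(0)\|\le\sqrt{2k}/\nu. \tag{2.6}$$
Therefore $0<\kappa<\infty$.

## 3. Analysis of an Arbitrary Reward Rule

This section proves the lower bound.

**Theorem 3.1.** *Under Assumption 2.2, let $k>\kappa$. For all sufficiently large $S_0$, every reward rule satisfies*
$$\mathbf P(\omega_\infty\notin D)\ge\exp(-kn_0/\nu).$$

The designer controls the speed of the dilution clock. The next lemma limits the number of rounds for which the clock can be held back.

**Lemma 3.2.** *Under every reward rule, almost surely,*
$$\sum_{t\ge0}e^{-\nu u_t}\le\Sigma:=\frac{n_0}\nu+1+\log n_0.$$

*Proof.* Let $g_t=n_te^{-\nu u_t}$. By (2.3), $g_{t+1}=g_t(1-1/n_t)^\nu$. Bernoulli's inequality gives $(1-1/n)^{-\nu}\ge1+\nu/(n-1)$, that is, $1-(1-1/n)^\nu\ge\nu/(n+\gamma)$. Hence
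$$e^{-\nu u_t}\le\frac1\nu\Big(1+\frac\gamma{n_t}\Big)(g_t-g_{t+1}).$$
The positive sequence $g_t$ decreases from $n_0$, and $n_t\ge\max\{1,g_t\}$. The sum over $t$ is therefore at most
$$\frac{n_0}\nu+\frac\gamma\nu\int_0^{n_0}\frac{dg}{\max\{1,g\}}\le\Sigma.\qquad\square$$

Consequently, tilting the draw in round $t+1$ by relative entropy $ke^{-\nu u_t}$ uses a total entropy of at most $k\Sigma$, whatever the rewards are. It remains to show that a tilt can steer the shares out of $D$. A large reward prevents the shares from tracking a prescribed path, so we steer in such a way that the resulting errors point outward.

**Proposition 3.3.** *Let $p$ be a control from $\omega_0$ with $x(U)\notin D$ and profile $f$, and let $\delta>0$. There is a constant $C$, depending only on $p,\omega_0,D,\delta$, with the following property. Put $T=\min\{t:u_t\ge U\}$. If a reward rule satisfies $T\le\bar T$ and $\sum_tf(u_t)\le B$ almost surely, for numbers $\bar T$ and $B$, then*
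$$\mathbf P(\omega_\infty\notin D)\ge\exp(-B-\delta\bar T-C).$$

*Proof.* By separation, there are $a\in[0,1]^N$, $b\ge0$ and $\rho>0$ such that $a\cdot z\le b$ for $z\in D$ and $a\cdot x(U)=b+2\rho$. Relabel the validators so that $a_N=\max_ja_j$. For $t<T$, all coordinates of $\omega_t$ and $x(u_t)$ are at least $m:=e^{-U}\min_j\omega_{j,0}$. Fix $\xi>0$ with $N\xi\le\min\{\rho,\delta m/3\}$.

Define
$$\lambda_t=e^{u_{t+1}}-e^{u_t},\qquad\bar p_t=\frac1{\lambda_t}\int_{u_t}^{u_{t+1}}e^up(u)\,du,$$
with $\bar p_t=p(u_t)$ if $\lambda_t=0$. Both are $\mathcal G_t$-measurable. From (2.3) and $(e^ux)'=e^up$,
$$e^{u_t}\big(\omega_t-x(u_t)\big)=\sum_{i<t}\lambda_i(\mathbf e_{J_{i+1}}-\bar p_i). \tag{3.1}$$

Call an index $t<T$ *exceptional* if $\lambda_t>h$, or if $(u_t,u_{t+1}]$ contains $U$ or a jump of $p$. Otherwise call it *ordinary*. An ordinary index has $u_{t+1}-u_t\le h$. By uniform continuity, we can fix $h>0$ so small that $Nhe^U\le\xi^2/4$ and
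$$H(\bar p_t|x(u_t))\le f(u_t)+\delta/3\quad\text{for ordinary }t. \tag{3.2}$$
The index $T-1$ is exceptional, and $\sum_{t<T-1}\lambda_t\le e^U$. So the number of exceptional indices is bounded independently of the rule and of $S_0$.

*The tilted measure.* Define $\mathbf Q$ by keeping the law of $W$ and the reward rule, and drawing $J_{t+1}$ from the following law $q_t$ for $t<T$.

- If $t$ is exceptional, $q_t=\mathbf e_N$.
- If $t$ is ordinary, $q_t=\bar p_tM_t$. The stochastic matrix $M_t$ fixes $N$, keeps $j<N$ with probability $\min\{1,\omega_{j,t}/x_j(u_t)\}$, and otherwise sends $j$ to $N$.

In both cases $q_{j,t}\le\bar p_{j,t}$ for $j<N$. All shares are positive, so $\mathbf Q\ll\mathbf P$ on each $\mathcal G_t$, and the two hypotheses also hold under $\mathbf Q$.

*The shares leave $D$.* The process $Z_t=\sum_{i<t\wedge T}\lambda_i(\mathbf e_{J_{i+1}}-q_i)$ is a $\mathbf Q$-martingale whose exceptional terms vanish. Each coordinate thus has variance at most $he^U$. By Doob's inequality, the event $E=\{\max_t\|Z_t\|\le\xi\}$ has $\mathbf Q(E)\ge3/4$. On $E$, (3.1) gives
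$$\omega_{j,t}\le x_j(u_t)+\xi\qquad(j<N,\ t\le T). \tag{3.3}$$
Since $x(u_T)=x(U)$, on $E$ we have
$$a\cdot\omega_T=a\cdot x(U)-\sum_{j<N}(a_N-a_j)\big(\omega_{j,T}-x_j(U)\big)\ge b+\rho.$$

*The entropy of the tilt.* For ordinary $t$, put $y=x(u_t)M_t$. Then $y_j=\min\{x_j(u_t),\omega_{j,t}\}$ for $j<N$, and (3.3) gives $y_N\le\omega_{N,t}+N\xi$ on $E$. Hence, on $E$,
$$H(q_t|\omega_t)=H(q_t|y)+\sum_jq_{j,t}\log\frac{y_j}{\omega_{j,t}}\le H(\bar p_t|x(u_t))+\frac{N\xi}m\le f(u_t)+\frac{2\delta}3 .$$
For exceptional $t$, $H(q_t|\omega_t)\le\log(1/m)$. Thus $\sum_{t<T}H(q_t|\omega_t)\le B+2\delta\bar T/3+C_1$ on $E$, for a constant $C_1$.

The log-likelihood ratio on $\mathcal G_T$ is $\Lambda=\sum_{t<T}\log(q_{J_{t+1},t}/\omega_{J_{t+1},t})$. Under $\mathbf Q$, its terms have conditional means $H(q_t|\omega_t)$ and conditional second moments at most $C_2=\sup_{0<v\le1/m}v\log^2v$. By Chebyshev's inequality,
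$$\Lambda\le\sum_{t<T}H(q_t|\omega_t)+2\sqrt{C_2\bar T}$$
with $\mathbf Q$-probability at least $3/4$. Intersecting this event with $E$ and changing measure,
$$\mathbf P(a\cdot\omega_T\ge b+\rho)\ge\tfrac12\exp\Big(-B-\tfrac23\delta\bar T-2\sqrt{C_2\bar T}-C_1\Big).$$

Finally, on $\{a\cdot\omega_T\ge b+\rho\}$ the martingale property under $\mathbf P$ gives
$$b+\rho\le\mathbf E(a\cdot\omega_\infty\mid\mathcal G_T)\le b+\mathbf P(\omega_\infty\notin D\mid\mathcal G_T).$$
The claim follows, because $2\sqrt{C_2\bar T}\le\delta\bar T/3+3C_2/\delta$. $\square$

*Proof of Theorem 3.1.* Choose a control with $x(U)\notin D$ and price $k_1<k$. By Lemma 3.2, every rule meets the hypotheses of Proposition 3.3 with $B=k_1\Sigma$ and $\bar T=e^{\nu U}\Sigma$. Take $\delta$ with $k_1+\delta e^{\nu U}<k$, and use $\Sigma\sim n_0/\nu$. $\square$

## 4. Construction of Near-Optimal Rewards

We now show that the exponent in Theorem 3.1 can be approached.

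**Theorem 4.1.** *Under Assumption 2.2, let $k<\kappa$. There is a constant $\bar r$ such that, for all sufficiently large $S_0$, some reward rule satisfies*
$$\mathbf P(\omega_t\notin D\text{ for some }t)\le\exp(-kn_0/\nu).$$
*The rule depends on $D$ and $s_0$. It sets $R_{t+1}$ as a function of $s_t$, with $c_t<R_{t+1}\le\bar rc_t$.*

Since $D$ is closed, $\omega_\infty\notin D$ implies that $\omega_t\notin D$ for some $t$. Theorems 3.1 and 4.1 therefore give
$$\lim_{S_0\to\infty}\frac{(1+\gamma)\alpha}{S_0^{1+\gamma}}\,\log\inf_{\text{rules}}\mathbf P(\omega_\infty\notin D)=-\kappa,$$
and the same limit holds for the probability of ever leaving $D$.

The construction uses a smooth substitute for the function $\kappa_A$. From now on, $A=\Delta\setminus D$ and $A_\zeta=\{x\in\Delta:\operatorname{dist}(x,A)<\zeta\}$.

**Lemma 4.2.** *Let $0<k<\kappa$. There is $\zeta>0$ such that, for every $\theta>0$, there are $\beta>0$ and a smooth function $\phi>0$ on $\Delta$ with these properties:*

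1. *$\phi(\omega_0)\ge k$.*
2. *$\phi\le\theta$ on $A_\zeta$.*
3. *If $x\in\Delta^\circ$, $p\in\Delta$ and $H(p|x)\le\phi(x)+\beta$, then*
$$\ell_x(p):=\phi(x)+\frac1\nu\nabla\phi(x)\cdot(p-x)\ge\beta.$$

The proof is in Appendix A.

*Proof of Theorem 4.1.* We may assume $k>0$. Choose $\delta>0$ with $k_1=k+2\delta<\kappa$, and let $\zeta$ be given by Lemma 4.2 for $k_1$. Put $L=\max\{2,8k_1/\zeta^2\}$, and take $\phi$ and $\beta$ for $\theta=\delta/(2L)$. Let $\bar r=2+\max\phi/\beta$.

*The rule.* By property 3, for all $x\in\Delta^\circ$ and $p\in\Delta$,
$$\max_{0\le r\le\bar r}\{H(p|x)+r\ell_x(p)\}\ge\phi(x)+\beta.$$
The expression in braces is continuous, convex in $p$ and affine in $r$. By the minimax theorem and (2.2), some $r\in[0,\bar r]$ satisfies
$$-\log\sum_jx_je^{-r\ell_x(\mathbf e_j)}=\min_p\{H(p|x)+r\ell_x(p)\}\ge\phi(x)+\beta. \tag{4.1}$$
Let $r(x)$ be the least such $r$. This function is lower semicontinuous, hence measurable. Taking $p=x$ shows that $r(x)>1$. Define
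$$R_{t+1}=\begin{cases}r(\omega_t)\,c_t&\text{if }n_t<Ln_0,\\ 2c_t&\text{if }n_t\ge Ln_0.\end{cases}$$
Then $n_t$ is increasing. Let $\tau$ be the first time at which $\omega_t\in A_\zeta$ or $n_t\ge Ln_0$. If $\tau=\infty$, the shares never leave $D$.

*Up to time $\tau$.* Let $V_t=n_t\phi(\omega_t)/\nu$ and $F(y)=(\sum_jy_j)^\nu\,\phi(y/\sum_jy_j)$. For $x,p\in\Delta$ we have $\nabla F(x)\cdot p=\nu\ell_x(p)$. For $t<\tau$ and $x=\omega_t$, Taylor's formula gives
$$V_{t+1}=\frac{n_t}\nu F\Big(x+\frac{r(x)\mathbf e_{J_{t+1}}-x}{n_t}\Big)=V_t+r(x)\ell_x(\mathbf e_{J_{t+1}})-\phi(x)+O(1/n_0),$$
uniformly in $x$ and $t$. For large $S_0$ the error is at most $\beta$ in absolute value. Then $e^{-V_{t\wedge\tau}}$ is a supermartingale by (4.1).

For large $S_0$ we also have $n_\tau\le2Ln_0$. So $\omega_\tau\in A_\zeta$ implies $V_\tau\le\delta n_0/\nu$, whereas $V_0\ge k_1n_0/\nu$. Optional stopping yields
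$$\mathbf P(\tau<\infty,\ \omega_\tau\in A_\zeta)\le e^{-(k+\delta)n_0/\nu}. \tag{4.2}$$

*After time $\tau$.* Suppose that $\tau<\infty$ and $\omega_\tau\notin A_\zeta$. To leave $D$, some share must then move by at least $\zeta$. Its increments are bounded by $\eta_{t+1}$. These numbers are determined by $n_\tau$, and (2.4) gives $\sum_{t\ge\tau}\eta_{t+1}^2\le4/n_\tau$. By the maximal Azuma–Hoeffding inequality, the conditional probability of leaving $D$ is at most
$$2N\exp(-\zeta^2n_\tau/8)\le2Ne^{-k_1n_0}. \tag{4.3}$$
For large $S_0$, the bounds (4.2) and (4.3) sum to at most $e^{-kn_0/\nu}$. $\square$

**Remark 4.3.** Convexity cannot be dropped from Theorem 3.1. Suppose that $D$ contains $\omega_0$ and a neighborhood of every vertex. Pay one enormous reward, and then use the double-cost rule. By the argument for (4.3), the probability of leaving $D$ can be made arbitrarily small with $S_0$ fixed.

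## 5. Examples

Section 5.1 evaluates the exponent for narrow regions. Section 5.2 compares it with what rewards of the kind used in [9] can achieve.

### 5.1. Narrow Regions

Write $|v|^2=\sum_jv_j^2/\omega_{j,0}$ and $\chi=\inf_{z\in\Delta\setminus D}|z-\omega_0|$.

**Proposition 5.1.** *Fix $\omega_0$ and $\gamma$, and let $D$ vary so that $\chi\to0$. Then $\kappa\sim\nu^2\chi^2/8$.*

*Proof.* As $p,x\to\omega_0$, we have $H(p|x)=(1+o(1))|p-x|^2/2$. Choose $z\in A$ with $|z-\omega_0|\sim\chi$. The path
$$x(u)=z+e^{-\nu u/2}(\omega_0-z) \tag{5.1}$$
enters the open set $A$ in finite time. Its control $p=x+\dot x$ stays within $O(\chi)$ of $\omega_0$, and has price $(1+o(1))\nu^2\chi^2/8$.

Conversely, take a control that ends in $A$ and has price $k\le2\kappa$. By (2.6), both $x(u)$ and $p(u)$ stay within $o(1)$ of $\omega_0$. Thus $|\dot x(u)|\le(1+o(1))\sqrt{2k}\,e^{-\nu u/2}$. Integrating gives $\chi\le(1+o(1))\,2\sqrt{2k}/\nu$. $\square$

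For the band $|x_j/\omega_{j,0}-1|\le\epsilon$ with small $\epsilon$, the Cauchy–Schwarz inequality gives $\chi^2=\epsilon^2\omega_{j,0}/(1-\omega_{j,0})$. Therefore, as $\epsilon\to0$,
$$\frac{\kappa n_0}\nu\sim\frac{\nu\,\epsilon^2\omega_{j,0}\,n_0}{8(1-\omega_{j,0})}. \tag{5.2}$$
The next bound holds for all initial stakes. Its exponent matches (5.2) as $S_0\to\infty$ and then $\epsilon\to0$.

**Proposition 5.2.** *Under the double-cost rule, for $n_0>1$ and $\epsilon>0$,*
$$\mathbf P\Big(\sup_t\Big|\frac{\omega_{j,t}}{\omega_{j,0}}-1\Big|>\epsilon\Big)\le2\exp\Big(-\frac{\nu\,\epsilon^2\omega_{j,0}\,n_0}{8(1-\omega_{j,0}+\epsilon)(1+\nu/n_0)+4\nu\epsilon}\Big).$$

*Proof.* Freedman's inequality [7] concerns a martingale with increments bounded in absolute value by $K$. The probability that it rises by $a$ while its summed conditional variances are at most $v$ is at most $\exp(-a^2/(2Ka+2v))$.

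By (2.4), we may take $K=2/n_0$, and $\sum_t\eta_t^2\le\frac4{\nu n_0}(1+\nu/n_0)$. Until the band is left, the conditional variances satisfy
$$\eta_{t+1}^2\,\omega_{j,t}(1-\omega_{j,t})\le\eta_{t+1}^2\,\omega_{j,0}(1-\omega_{j,0}+\epsilon).$$
Apply the inequality to $\pm\omega_{j,t}$ with $a=\epsilon\omega_{j,0}$. $\square$

For $\gamma=0$ this rule is the constant reward $2\alpha$, which lies within the model of [9].

For a numerical illustration, take two equal validators and $\gamma=0$, and require that neither exceed a share of $2/3$. Then (2.6) gives $\kappa\ge1/72$. Now use (5.1) with $z_1\downarrow2/3$. In the limit, $p_1-x_1=e^{-u/2}/12$, and both numbers lie in $[1/2,2/3]$. There the second derivative of $H$ in $p_1$ is at most $9/2$, so $\kappa\le1/64$. The best achievable failure probability is thus $\exp(-(\kappa+o(1))S_0/\alpha)$, with $1/72\le\kappa\le1/64$.

### 5.2. Rewards Bounded Below and Oblivious Rewards

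When $\gamma>0$, rewards that are bounded below miss even the order of the optimal exponent.

**Proposition 5.3.** *Under Assumption 2.2, fix $R_{\min}>0$. As $S_0\to\infty$, every rule with $R_t\ge R_{\min}$ for all $t$ satisfies $\mathbf P(\omega_\infty\notin D)\ge e^{-O(S_0)}$.*

*Proof.* Fix a control with $x(U)\notin D$. By (2.3), $S_t\le S_0e^{u_t}$. So $u_t-u_{t-1}\ge\eta_t\ge R_{\min}e^{-U}/S_0$ for $1\le t<T$. Apply Proposition 3.3 with $\bar T=1+Ue^US_0/R_{\min}$ and $B=\bar T\sup f$. $\square$

An oblivious rule can reach the right order, as the double-cost rule shows. In general it cannot reach the right constant, even for $\gamma=0$.

**Theorem 5.4.** *Fix $\alpha>0$, $\gamma\ge0$ and $\omega_0\in\Delta^\circ$ with $\omega_{j,0}\ne1/2$. There are arbitrarily narrow bands $D=\{x:\theta_-\le x_j\le\theta_+\}$, with $\theta_-<\omega_{j,0}<\theta_+$, that have the following property. For some $k'<\kappa$ and all sufficiently large $S_0$, every oblivious rule satisfies*
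$$\mathbf P(\omega_\infty\notin D)\ge\exp(-k'n_0/\nu).$$

The proof, in Appendix B, constructs one escape route through each side of the band, such that every fixed schedule leaves at least one of them cheap.

## 6. Conclusions

A positive staking cost limits the stability of shares under every reward rule that is set before the proposer is drawn. For fixed initial shares and a convex region, we identified this limit on the exponential scale and constructed rules that approach it. We have not determined the optimal exponent when a share tends to zero with $S_0$, a regime that (1.1) also covers. It also remains open whether an order flow auction can implement the rules of Theorem 4.1 by adjusting its rebates.

## Appendix A. Proof of Lemma 4.2

We begin with two lemmas about the variational problem.

**Lemma A.1.** *Let $O\subset\Delta$ be nonempty and open. Then $\kappa_O$ is continuous on $\Delta^\circ$, and for $x\in\Delta^\circ$, $p\in\Delta$ and $\eta\in[0,1)$,*
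$$(1-\eta)^\nu\kappa_O(x)\le\max\big\{H(p|x),\ \kappa_O(x+\eta(p-x))\big\}. \tag{A.1}$$

*Proof.* Run the constant control $p$ for time $-\log(1-\eta)$, and continue with any control that ends in $O$. On the first part, the profile is at most $H(p|x)$ by (2.5). The delay multiplies the price of the second part by $(1-\eta)^{-\nu}$. This gives (A.1).

Let $x\ne x'$ be close points in a compact subset of $\Delta^\circ$. Put $\eta=\|x-x'\|^{1/2}$ and $p=x+(x'-x)/\eta$. Then $p\in\Delta$ and $H(p|x)=O(\eta^2)$. Since $\kappa_O$ is locally bounded, (A.1) gives $\kappa_O(x)\le\kappa_O(x')+O(\eta)$. Exchanging $x$ and $x'$ proves continuity. $\square$

**Lemma A.2.** *If $0<k<\kappa$, then $\kappa_{A_\zeta}(\omega_0)\ge k$ for all sufficiently small $\zeta>0$.*

*Proof.* Let $\mathcal R(k)$ be the closure of the set of endpoints of controls from $\omega_0$ with price at most $k$. By compactness, it suffices to show that every $z\in\mathcal R(k)$ is interior to $D$.

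We first claim that some neighborhood $\mathcal N$ of $z$ lies in $\mathcal R(K)$ for a finite $K$. If $\gamma=0$, then (2.5) gives $\mathcal R(K)=\Delta$ for $K=\log(1/\min_j\omega_{j,0})$.

If $\gamma>0$, then (2.5) places each set $\{y\in\Delta:y\ge e^{-U}\omega_0\}$ in some $\mathcal R(K)$. So it is enough to show that $z\in\Delta^\circ$. By (2.1), a control of price at most $k$ has $\dot x_j\ge-\sqrt{2kx_j}\,e^{-\nu u/2}$. Hence, for $u\ge v$,
$$\sqrt{x_j(u)}\ge\sqrt{x_j(v)}-\frac{\sqrt{2k}}\nu e^{-\nu v/2}\ge e^{-v/2}\sqrt{\omega_{j,0}}-\frac{\sqrt{2k}}\nu e^{-\nu v/2}.$$
Since $\nu>1$, the right side is positive for a large $v$ that does not depend on the control. This proves the claim.

A convex combination of two controls produces the same combination of their paths. By the convexity of $H$,
$$(1-\lambda)z+\lambda\mathcal N\subset\mathcal R\big((1-\lambda)k+\lambda K\big).$$
For small $\lambda>0$ we have $(1-\lambda)k+\lambda K<\kappa$, so the right side lies in the closed set $D$. The left side is a neighborhood of $z$, because $\Delta$ is a polytope. $\square$

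*Proof of Lemma 4.2.* Choose $k_1\in(k,\kappa)$ and $\lambda\in(k/k_1,1)$. By Lemma A.2, there is $\zeta\in(0,1)$ with $\kappa_{A_{3\zeta}}(\omega_0)\ge k_1$. Given $\theta>0$, put
$$K=\max\{\kappa_{A_{3\zeta}},\theta\},\qquad\delta=(1-\lambda)\theta/5,\qquad\Pi x=(1-\zeta)x+\zeta\omega_0 .$$
The function $K$ is continuous on $\Delta^\circ$ and also satisfies (A.1). The set $\Pi\Delta$ is a compact subset of $\Delta^\circ$, and $H(\Pi p|\Pi x)\le H(p|x)$ by convexity.

Let $Y$ be a random vector with a smooth density on the hyperplane $\sum_jy_j=0$, supported in $\|y\|\le\sigma$. Take $\sigma<\zeta$ so small that all the points $\Pi x+y$ lie in a compact subset of $\Delta^\circ$. Then
$$\psi(x)=\mathbf E\,K(\Pi x+Y)$$
is smooth on a neighborhood of $\Delta$ in its affine hull, and $\psi\ge\theta$. By uniform continuity, we can decrease $\sigma$ so that, for all $x,p$ and all such $y$,
$$|K(\Pi x+y)-\psi(x)|\le\delta,\qquad H(\Pi p+y\,|\,\Pi x+y)\le H(\Pi p|\Pi x)+\delta .$$

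Suppose that $H(p|x)\le\psi(x)-3\delta$. Then $H(\Pi p+y\,|\,\Pi x+y)\le K(\Pi x+y)-\delta$. Apply (A.1) to $K$ at the point $\Pi x+y$, with the control value $\Pi p+y$. For small $\eta$, uniformly in $y$, its left side exceeds the first entry of the maximum. Hence
$$(1-\eta)^\nu K(\Pi x+y)\le K\big(\Pi(x+\eta(p-x))+y\big).$$
Averaging over $y$ and differentiating at $\eta=0$ gives
$$\psi(x)+\frac1\nu\nabla\psi(x)\cdot(p-x)\ge0. \tag{A.2}$$

Set $\phi=\lambda(\psi+\delta)$ and $\beta=\lambda\delta$. The choice of $\delta$ ensures that $\phi+\beta\le\psi-3\delta$, so property 3 follows from (A.2). Since $\Pi\omega_0=\omega_0$, we have $\phi(\omega_0)\ge\lambda K(\omega_0)\ge k$, which is property 1. If $x\in A_\zeta$, then $\Pi x+Y\in A_{3\zeta}$, so $\phi(x)\le\psi(x)=\theta$. This is property 2. $\square$

## Appendix B. Proof of Theorem 5.4

Merge all validators other than $j$. This preserves the law of $(\omega_{j,t})$ under an oblivious rule. It cannot increase $\kappa$, since it does not increase $H$. We may therefore take $N=2$, identify $\Delta$ with $[0,1]$, and write $\omega=\omega_{j,0}$.

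*Extremal paths.* We have $H(x+v|x)=v^2\Gamma(x,v)$, where $\Gamma$ is smooth near $(\omega,0)$ and
$$\Gamma(x,v)=\frac1{2x(1-x)}-\frac{(1-2x)\,v}{6x^2(1-x)^2}+O(v^2).$$
Inverting $y=v\sqrt{\Gamma(x,v)}$ gives $v=yG(x,y)$, with $G$ smooth near $(\omega,0)$ and
$$H(x+yG(x,y)\,|\,x)=y^2,\qquad G(x,0)=\sqrt{2x(1-x)},\qquad G_y(x,0)=\frac{1-2x}3. \tag{B.1}$$
Consider paths that solve
$$\dot x=y(u)\,G(x,y(u)). \tag{B.2}$$
Such a path has profile $y(u)^2$. If $y(u)=y(0)e^{-\nu u/2}$, then (B.2) becomes $dx/dy=-(2/\nu)G(x,y)$, which is regular at $y=0$. The limit of the path is thus a smooth function $\Theta(x,y)$ of the initial values $x(0)=x$ and $y(0)=y$. It satisfies
$$\Theta(x,0)=x,\qquad\Theta_y=\frac2\nu G\,\Theta_x .$$
In particular, $\Theta_x$ and $\Theta_y$ are positive near $(\omega,0)$.

Fix a small $k>0$, and put $y_\pm=\pm\sqrt k$, $\theta_\pm=\Theta(\omega,y_\pm)$ and $D=[\theta_-,\theta_+]$. By (2.6), a path of price at most $k$ stays where $G$ is defined. By the comparison principle for scalar differential equations, it lies between the two solutions of (B.2) from $\omega$ with $y(u)=y_\pm e^{-\nu u/2}$. These converge monotonically to $\theta_\pm$, so the path stays in $D$. Hence $\kappa\ge k$.

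*Redistributing the entropy.* For $\tau>0$ and $(a,b)$ near $(0,0)$, let $E_\pm(a,b)$ be the limit of the solution of (B.2) from $\omega$ with
$$y(u)=y_\pm e^{-\nu u/2}\cdot\begin{cases}\sqrt{1+a},&u<\tau,\\ \sqrt{1+b},&u\ge\tau.\end{cases}$$
Then $E_\pm(a,b)=\Theta\big(x(\tau),\,y_\pm e^{-\nu\tau/2}\sqrt{1+b}\big)$ is smooth in $(\tau,a,b)$, and $E_\pm(a,a)=\Theta(\omega,y_\pm\sqrt{1+a})$. At $a=b=0$, with the other functions evaluated at $(\omega,y_\pm)$,
$$\mu_\pm:=(\partial_a+\partial_b)E_\pm=\frac{y_\pm G\,\Theta_x}\nu,\qquad\partial_aE_\pm=\frac\tau2\,y_\pm(G+y_\pm G_y)\,\Theta_x+O(\tau^2).$$
Thus $\mu_-<0<\mu_+$, and
$$\pi_\pm:=\frac{\partial_aE_\pm}{\mu_\pm}=\frac{\nu\tau}2\Big(1+\frac{y_\pm G_y}G\Big)+O(\tau^2).$$
Since $\omega\ne1/2$, (B.1) shows that the two numbers $y_\pm G_y/G$ have opposite signs for small $k$. So we can fix $\tau$ with $\pi_+\ne\pi_-$, and then choose $(a_*,b_*)$ such that
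$$\pi_\pm a_*+(1-\pi_\pm)b_*=\pm1 .$$

On the side $\pm$, take $(a,b)=\delta\,(\pm a_*-\tfrac12,\ \pm b_*-\tfrac12)$. The two limits are $\theta_\pm+\delta\mu_\pm/2+O(\delta^2)$, and both lie outside $D$ for a small fixed $\delta>0$. Stop each path at a time $U_\pm$ after it has left $D$. This gives two controls whose profiles satisfy
$$\tfrac12\big(f_+(u)+f_-(u)\big)\le k\,(1-\delta/2)\,e^{-\nu u}\qquad\text{for all }u\ge0. \tag{B.3}$$

*Conclusion.* Take an oblivious rule and condition on $W$, so that the sequence $(u_t)$ is deterministic. By (B.3) and Lemma 3.2, at least one of the two controls has
$$\sum_tf_\pm(u_t)\le k(1-\delta/2)\,\Sigma.$$
Apply Proposition 3.3 to that control, with $\bar T=e^{\nu U_\pm}\Sigma$ and error parameter $k\delta e^{-\nu U_\pm}/8$. For all large $S_0$, uniformly over the rule and almost every value of the seed,
$$\mathbf P(\omega_\infty\notin D\mid W)\ge\exp\big(-k(1-\delta/4)\,n_0/\nu\big).$$
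Averaging over $W$ proves the theorem with $k'=k(1-\delta/4)<\kappa$. The band shrinks to $\{\omega\}$ as $k\to0$. $\square$
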